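# What a fresh start is worth: Sharp limits on beating the Fisher information rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information rate limits how fast the parameters of a stationary process can be learned from one long sequence. We ask by how much a learner can exceed this rate by abandoning sequences and starting new ones, and answer the question for every irreducible finite hidden Markov source. With fixed lengths, a restart is worth a bounded number of observations. Summed over parameter directions, this number is at most $\sum_{\lambda\neq1}(1+\lambda)/(1-\lambda)$, where $\lambda$ runs over the spectrum of the hidden chain. Only generators that are unifilar in both time directions attain the bound. When the data decide where each sequence ends, the advantage becomes multiplicative. Once a restart costs a mixing time, the rate can be multiplied by at most four. Four is the best constant at every nonconstant mixing source, even a fair coin, and at every higher cost. If sequences can also be extended backward, the advantage is unbounded.

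---

Anyone who has watched a source for a while can walk away and start watching a fresh copy. This sacrifices the context already acquired, and the new copy takes time to prepare. Can it nevertheless be a faster way to learn?

Ref. [1] calculates the Fisher information in a single sequence, and points out the tradeoff between lengthening a sequence and drawing another. It leaves open how much can be gained from that tradeoff, and it takes all lengths to be chosen in advance. Here we find the largest possible gain, both when lengths are fixed and when the learner chooses them while reading.

One might expect a restart that costs more than a mixing time to be useless, since a learner who kept reading would have reached an effectively fresh sample anyway. This is right for fixed lengths. For adaptive lengths it is wrong by a factor of four.

## I. Introduction to the restart problem

Consider stationary processes $\Pr_\theta$ on a finite alphabet, with $\theta\in\mathbb R^k$ near its true value $0$. Probabilities, expectations and $L^2$ norms without a subscript refer to the true process. The Fisher information matrix of $X_{1:L}$ is

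$$F_L=\sum_{w}\frac{\nabla\Pr_\theta(w)\,\nabla\Pr_\theta(w)^\top}{\Pr_\theta(w)}\bigg|_{\theta=0},\tag{1}$$

summed over length-$L$ words of positive probability. We write $F_L(v)=v^\top F_Lv$, and likewise for other matrices. We make two assumptions.

1. Word probabilities are differentiable at $0$, and $\liminf_L F_L(v)/L<\infty$ for every $v$.
2. The true process has a stationary hidden Markov model (HMM) presentation with $n$ states, labeled transition matrices $T^{(x)}$, irreducible $T=\sum_xT^{(x)}$, and stationary distribution $\pi$.

Both hold for any smoothly parametrized irreducible HMM with a fixed set of allowed transitions. However, the neighbors of the true process may need more than $n$ states, or have no finite presentation.

The *information rate* is $f=\lim_LF_L/L$, which exists by Sec. III. The *myopic excess information* is $\epsilon_L=F_L-Lf$, and its limit $\epsilon$ is the *excess information* [1, 2].

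**Definition 1.** A *stopping rule* is a stopping time $\sigma\geq1$ of $X_1,X_2,\dots$ with finite mean. Its Fisher information $F_\sigma$ is the sum (1) over the words at which it stops. If starting an independent stationary sequence costs as much as $c$ observations, the *gain* of the rule in a direction $v$ with $f(v)>0$ is

$$\frac{F_\sigma(v)}{(\mathbb E\sigma+c)\,f(v)}.$$

The gain compares the information per unit cost from repeated use of the rule with that from one long sequence. In the language of Ref. [1], $F_\sigma$ is the information vector accumulated along the estimation-state metadynamic until time $\sigma$. Maximizing $F_\sigma(v)/\mathbb E\sigma$ gives the Gittins index [3] of the initial estimation state.

Several earlier results bear on fixed lengths. Radaelli et al. [2] showed that $\epsilon$ can have either sign. Douc [4] proved, for HMMs with strictly positive transitions, that $f(v)=0$ forces $F_L(v)=0$ for all $L$. For fully observed Markov processes, Ref. [5] bounds the sensitivity of stationary averages by the information rate and an autocorrelation time. Ref. [1] expresses $\epsilon_L$ through a generally infinite transition operator, and Ref. [6] estimates the Fisher information of sources with memory from data. Universal bounds on restarts are known for a different objective, the mean completion time of a task [7]. We know of no sharp general bound on $\epsilon$ for HMMs, and no general bound on the gain of adaptive restarts.

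## II. Preview of the results

Our bounds depend only on the hidden chain. Let

$$Z=(I-T+\mathbf 1\pi)^{-1}-\mathbf 1\pi,$$

which inverts $I-T$ on the space $L^2_0(\pi)$ of mean-zero functions of the state. On that space, define

$$R=Z+Z^*-I.$$

Its eigenvalues $\tau_1\geq\dots\geq\tau_{n-1}\geq0$ are the principal integrated autocorrelation times of the chain. We set $\tau_j=0$ for $j\geq n$. Their sum is

$$\operatorname{tr}R=\sum_{\lambda\neq1}\frac{1+\lambda}{1-\lambda}=2K-(n-1),$$

where the eigenvalues $\lambda$ of $T$ are counted with algebraic multiplicity, and $K=\operatorname{tr}Z$ is Kemeny's constant [8].

We also need the mixing time of Lovász and Winkler [9],

$$\mathcal H=\max_{s',s}\bigl(-Z_{s's}/\pi_s\bigr).$$

The matrix $Z+\mathcal H\mathbf 1\pi$ is $\mathcal H$ times a stochastic matrix that preserves $\pi$. Hence $\|Z\|\leq\mathcal H$ on $L_0^2(\pi)$, and

$$\tau_1\leq2\mathcal H.\tag{2}$$

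For one parameter, $F_L=(L+\epsilon_L/f)f$, so $\epsilon_L/f$ is a head start measured in observations. In general we call the eigenvalues $\kappa_1(L)\geq\kappa_2(L)\geq\cdots$ of $f^{-1}\epsilon_L$ the *head starts*. Null directions of $f$ are discarded, since by Eq. (3) below they carry no information at any length.

**Definition 2.** A presentation is *bi-unifilar* if the symbol on a transition, together with either one of its two endpoint states, determines the other.

**Theorem 1 (fixed lengths).** *For every $L\geq1$ and every $j$, $\kappa_j(L)\leq\tau_j$. In particular,*

$$F_L\leq(L+\tau_1)f,\tag{3}$$

*at most $n-1$ head starts are positive, and*

$$\sum_j\max\{\kappa_j(L),0\}\leq\sum_{\lambda\neq1}\frac{1+\lambda}{1-\lambda}.\tag{4}$$

*If the supremum over $L$ of the left side equals the right side, the presentation is bi-unifilar. Conversely, equality holds as $L\to\infty$ for every bi-unifilar presentation whose states have distinct future distributions and whose allowed transition probabilities are all unknown.*

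**Theorem 2 (adaptive lengths).** *Every stopping rule satisfies*

$$F_\sigma\leq\bigl(\sqrt m+\sqrt{m-1}\bigr)^2f\leq4mf,\qquad m=\mathbb E\sigma+\mathcal H.\tag{5}$$

**Theorem 3 (sharpness).** *Let the true process be nonconstant, with $T$ aperiodic.*

*(a) For any $c\geq0$, $\eta>0$ and $k\geq1$, there are a stopping rule and a $k$-parameter family of finite HMMs through the true process with $f>0$ and*

$$F_\sigma\geq(4-\eta)(\mathbb E\sigma+c)f.$$

*The rule is to stop on first seeing a certain word.*

*(b) For every real $m>1$, the first constant in Eq. (5) is optimal for a coin of bias $1/m$, stopped at its first 1.*

*(c) There is a rule that extends a sequence in both directions, reads a finite mean number of symbols, and has unbounded gain over finite HMM families through the true process.*

Thus, for every such process and every restart cost $c\geq2\mathcal H$, the supremum of the gain over rules and families is the same:

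| How each sequence is read | Supremum of the gain |
|---|---|
| To a fixed length | $1$ |
| Forward, stopping adaptively | $4$ |
| In both directions, stopping adaptively | $\infty$ |

Sec. III derives an exact identity for $F_\sigma$. Secs. IV and V extract the two upper bounds from it. Sec. VI proves Theorem 3, and Sec. VII gives examples. The equality case of Theorem 1 and a waiting-time estimate are worked out in the appendices.

## III. Lifting the score to the hidden path

Extend the true hidden path to all integer times, with $X_t$ emitted on the step from $S_{t-1}$ to $S_t$. Let $\mathcal A_a^b$ be the field of events generated by $S_a,X_{a+1},S_{a+1},\dots,X_b,S_b$. Let $U$ advance all time indices by one.

An *innovation* is a square-integrable, $\mathcal A_{-\infty}^0$-measurable variable with zero mean given $\mathcal A_{-\infty}^{-1}$. Innovations form a Hilbert space, and innovations shifted to different times are orthogonal. We will represent each parameter direction by one innovation, as is customary for observed Markov chains [10].

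For $\gamma\in L_0^2(\pi)$, define the innovation

$$J\gamma=(Z\gamma)(S_0)-(TZ\gamma)(S_{-1}).$$

Since $TZ\gamma=Z\gamma-\gamma$, we have $\|J\gamma\|^2=\|Z\gamma\|^2-\|TZ\gamma\|^2=\langle\gamma,R\gamma\rangle$. Thus

$$J^*J=R.\tag{6}$$

Any function $g$ of $X_{1:L}$ decomposes as

$$g=\mathbb Eg+\gamma(S_0)+\sum_{t=1}^LD_t,\qquad D_t=\mathbb E[g\mid\mathcal A_0^t]-\mathbb E[g\mid\mathcal A_0^{t-1}],$$

with $\gamma(S_0)=\mathbb E[g\mid S_0]-\mathbb Eg$. Following Gordin [11], we move every term to time zero:

$$Mg=J\gamma+\sum_{t=1}^LU^{-t}D_t.$$

By the Markov property, $Mg$ is an innovation. It is linear in $g$ and unchanged if $L$ is enlarged. Each $D_t-U^{-t}D_t$ is a telescoping sum of one-step differences, and $\gamma(S_0)-J\gamma=(TZ\gamma)(S_{-1})-(TZ\gamma)(S_0)$. Therefore

$$g=\mathbb Eg+Mg+h-Uh\tag{7}$$

for some function $h$ of a finite stretch of the hidden path. It follows that

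$$\lim_{N\to\infty}\frac1N\operatorname{Var}\Bigl(\sum_{i=0}^{N-L}U^ig\Bigr)=\|Mg\|^2.\tag{8}$$

The sum in Eq. (8) is a function of $X_{1:N}$. By stationarity, its mean has derivative $(N-L+1)\,\partial_v\mathbb E_\theta g$. Words of probability zero contribute nothing to this derivative, because their probabilities are at an interior minimum. The Cramér–Rao inequality now gives

$$(\partial_v\mathbb E_\theta g)^2\leq\|Mg\|^2\,\liminf_NF_N(v)/N.\tag{9}$$

For the sample mean, this inequality appears in Ref. [2].

Eq. (9) says that $Mg\mapsto\partial_v\mathbb E_\theta g$ is a well-defined bounded functional on the range of $M$. By the Riesz theorem, the closure of that range contains a unique innovation $d=d_v$ with

$$\partial_v\mathbb E_\theta g=\langle d,Mg\rangle\ \text{ for all }g,\qquad\|d\|^2\leq\liminf_NF_N(v)/N.\tag{10}$$

Uniqueness makes $d_v$ linear in $v$.

For $t\geq1$, the truncation $d^{(t)}=\mathbb E[d\mid\mathcal A_{-t}^0]$ is again an innovation, by the Markov property. Hence

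$$Y_L=(J^*d)(S_0)+\sum_{t=1}^LU^td^{(t)}$$

is a mean-zero martingale with respect to $\mathcal A_0^L$. For every function $g$ of $X_{1:L}$, orthogonality of increments gives

$$\mathbb E[gY_L]=\langle J\gamma,d\rangle+\sum_{t=1}^L\langle U^{-t}D_t,d\rangle=\partial_v\mathbb E_\theta g.$$

So the score of $X_{1:L}$ in direction $v$ is $\mathbb E[Y_L\mid X_{1:L}]$.

If $\sigma\leq L$, the score of $X_{1:\sigma}$ is $\mathbb E[Y_L\mid X_{1:\sigma}]$, which equals $\mathbb E[Y_\sigma\mid X_{1:\sigma}]$ by optional stopping. Its mean square is

$$F_\sigma(v)=\|J^*d\|^2+\sum_{t\geq1}\mathbb E\bigl[1_{\{\sigma\geq t\}}(U^td^{(t)})^2\bigr]-\mathbb E\operatorname{Var}(Y_\sigma\mid X_{1:\sigma}).\tag{11}$$

Taking $\sigma=L$ yields $F_L(v)\leq\|J^*d\|^2+L\|d\|^2$. Together with Eq. (10), this shows that the information rate exists and that

$$f(v)=\|d_v\|^2.\tag{12}$$

## IV. Excess information

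With $\sigma=L$, Eqs. (11) and (12) give

$$\epsilon_L(v)=\|J^*d\|^2-C_L(d),\qquad C_L(d)=\sum_{t=1}^L\|d-d^{(t)}\|^2+\mathbb E\operatorname{Var}(Y_L\mid X_{1:L}).\tag{13}$$

The initial hidden state supplies the only positive term. The two losses come from missing context and from uncertainty about the hidden path. This resembles the expression of excess entropy as stored information minus crypticity [12].

By Eq. (12), the map $v\mapsto d_v$ embeds parameter space, with inner product $f$, isometrically among the innovations. By Eq. (13), $\epsilon_L$ is at most the compression of $JJ^*$ to this subspace. By Eq. (6), the nonzero eigenvalues of $JJ^*$ are those of $R$.

The min–max principle therefore gives $\kappa_j(L)\leq\tau_j$, and hence Eq. (4). Eq. (3) follows in all directions from $\|J^*d\|^2\leq\tau_1\|d\|^2$. App. A settles the case of equality.

## V. Adaptive restarts

It suffices to prove Theorem 2 for $\sigma\leq N$. Indeed, every finite part of the sum defining $F_\sigma$ is part of the sum defining $F_{\min(\sigma,N)}$ for large $N$, and the bound increases with $\mathbb E\sigma$.

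Shift each term of the sum in Eq. (11) back to time zero. With $a_t=U^{-t}1_{\{\sigma\geq t\}}$, we get

$$F_\sigma(v)\leq\|J^*d\|^2+\sum_{t=1}^N\mathbb E\bigl[a_t(d^{(t)})^2\bigr].\tag{14}$$

The indicator $a_t$ says whether a learner who began at $X_{1-t}$ goes on to read $X_0$. It is $\mathcal A_{-t}^0$-measurable. As $t$ grows these fields increase, and $d^{(t)}$ is a martingale for them.

### A. How many learners can still be reading?

Define $r_t=\mathbb E\bigl[\sum_{u\geq t}a_u\mid\mathcal A_{-t}^0\bigr]$. We claim that

$$r_t\leq m=\mathbb E\sigma+\mathcal H\qquad(t\geq1).\tag{15}$$

For $j\geq0$ we have $a_{t+j}\leq U^{-t-j}1_{\{\sigma>j\}}$. The right side involves only symbols up to time $-t$, so it is independent of $\mathcal A_{-t}^0$ given $S_{-t}$. On the event $S_{-t}=s$, therefore,

$$r_t\leq\sum_{j\geq0}\Pr(\sigma>j\mid S_j=s)=\frac{G_s}{\pi_s},\qquad G_s=\sum_{j\geq0}\Pr(\sigma>j,\,S_j=s).$$

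Let $\nu$ be the distribution of $S_\sigma$. The Markov property gives the conservation law of Ref. [9],

$$(GT)_s=\sum_{j\geq1}\Pr(\sigma\geq j,\,S_j=s)=G_s-\pi_s+\nu_s.$$

Multiply $G(I-T)=\pi-\nu$ on the right by $Z$. Since $G\mathbf 1=\mathbb E\sigma$ and $\pi Z=0$, we find $G=(\mathbb E\sigma)\pi-\nu Z$. The definition of $\mathcal H$ then gives Eq. (15).

### B. The embedding inequality

Eq. (15) is the packing condition of the martingale Carleson embedding theorem, whose constant is four [13, 14]. We use the standard Bellman-function proof, keeping track of its initial term and of the fact that $a_t\in\{0,1\}$.

Fix $\beta>0$ and put $B_t=\mathbb E\bigl[(d^{(t)})^2/(\beta+r_t)\bigr]$. The function $x^2/y$ is jointly convex for $y>0$, and $\mathbb E[r_{t+1}\mid\mathcal A_{-t}^0]=r_t-a_t$. Jensen's inequality and Eq. (15) give

$$B_{t+1}-B_t\geq\mathbb E\Bigl[\frac{(d^{(t)})^2}{\beta+r_t-a_t}-\frac{(d^{(t)})^2}{\beta+r_t}\Bigr]\geq\frac{\mathbb E[a_t(d^{(t)})^2]}{(\beta+m)(\beta+m-1)}.$$

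Sum over $t$, using $B_{N+1}\leq\|d\|^2/\beta$ and $B_1\geq\|d^{(1)}\|^2/(\beta+m)$:

$$\sum_{t=1}^N\mathbb E\bigl[a_t(d^{(t)})^2\bigr]\leq\frac{(\beta+m)(\beta+m-1)}{\beta}\|d\|^2-(\beta+m-1)\|d^{(1)}\|^2.\tag{16}$$

The last term absorbs the first term of Eq. (14). To see this, note that the range of $J$ is $\mathcal A_{-1}^0$-measurable, so $J^*d=J^*d^{(1)}$. By Eq. (2),

$$\|J^*d\|^2\leq2\mathcal H\|d^{(1)}\|^2\leq2(m-1)\|d^{(1)}\|^2.$$

Now choose $\beta=\sqrt{m(m-1)}\geq m-1$, or let $\beta\downarrow0$ if $m=1$. The coefficient of $\|d\|^2$ in Eq. (16) becomes $(\sqrt m+\sqrt{m-1})^2$. This proves Theorem 2.

### C. Arbitrary schedules

A learner might keep many sequences open, move among them, randomize, and revise the plan as data arrive. Suppose that $N_{\rm seq}$ sequences are opened and a bounded number $L_{\rm tot}$ of symbols are read, always forward. Then the whole record has Fisher information

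$$F_{\rm record}\leq4\bigl(\mathbb EL_{\rm tot}+\mathcal H\,\mathbb EN_{\rm seq}\bigr)f.\tag{17}$$

By the chain rule, $F_{\rm record}$ is the expected sum of the conditional informations of the symbols read, each given its own sequence's prefix. Fix the learner's random choices and all sequences but one. The length read from that one is then either identically zero or a stopping rule. Applying Theorem 2, averaging, and summing over sequences gives Eq. (17).

## VI. Attaining the limits

In this section $T$ is aperiodic. The numbers $\psi(b)=\max_{s',s}|(T^b)_{s's}/\pi_s-1|$, for $b\geq0$, then have a finite sum $\Psi$. If $V\geq0$ depends on symbols up to time $j$, and $V'\geq0$ on symbols after time $j+b$, conditioning on $S_j$ and $S_{j+b}$ gives

$$|\operatorname{Cov}(V,V')|\leq\psi(b)\,\mathbb EV\,\mathbb EV'.\tag{18}$$

Eq. (8) also becomes $\|Mg\|^2=\operatorname{Var}g+2\sum_{i\geq1}\operatorname{Cov}(g,U^ig)$.

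### A. From observables to parametrized families

Take functions $g_1,\dots,g_k$ of $X_{1:L}$, and write $g_v=\sum_iv_ig_i$. Given the hidden past, multiply the probability of the step at time $t$ by $1+U^tMg_\theta$. These probabilities remain normalized because $Mg_\theta$ is an innovation. For small $\theta$ they define an irreducible finite HMM, whose states are the allowed stretches $(S_{t-L},X_{t-L+1},\dots,S_{t-1})$. We run it in its stationary distribution.

The set of allowed paths is unchanged, so Eq. (7) gives

$$\mathbb E_\theta g_v-\mathbb Eg_v=\mathbb E_\theta[Mg_v]=\langle Mg_\theta,Mg_v\rangle+O(|\theta|^2).$$

The hidden path carries information $N\|Mg_v\|^2+O(1)$ in $N$ steps, so $f(v)\leq\|Mg_v\|^2$. Eq. (9) gives the reverse inequality. Hence

$$f(v)=\partial_v\mathbb E_\theta g_v=\|Mg_v\|^2.\tag{19}$$

If each $g_i$ is a finitely supported function of the stopped word, Cauchy–Schwarz yields

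$$F_\sigma(v)\geq\frac{\|Mg_v\|^2}{\|g_v\|^2}\,f(v).\tag{20}$$

It remains to find observables for which this ratio is large.

### B. Waiting for a word

Let $w$ be an allowed word of length $\ell$, and let $\sigma$ be the first time that $X_1,X_2,\dots$ completes $w$. By irreducibility, $\sigma$ has exponential tails. Suppose that, for some $\rho\in(0,1)$,

$$\Pr(\sigma>j)\geq\rho^j\qquad\text{for all }j\geq0.\tag{21}$$

We show that, for every $k$ and every small $\delta>0$, some $k$-parameter family has

$$f>0,\qquad F_\sigma\geq(\Gamma-\delta)f,\qquad\Gamma=\frac{1+\sqrt\rho}{1-\sqrt\rho}.\tag{22}$$

We use the familiar near-extremizers of Hardy's inequality. For $\ell\leq N<N'$, let $g$ be $\rho^{-\sigma/2}1_{\{N<\sigma\leq N'\}}$, normalized so that $\|g\|=1$. Splitting according to whether $\sigma>i$, and using Eq. (18),

$$\operatorname{Cov}(g,U^ig)\geq\mathbb E\bigl[g\,(U^ig)1_{\{\sigma>i\}}\bigr]-\mathbb Eg\Bigl(\mathbb E[g1_{\{\sigma>i\}}]+\sum_{j\leq i}\psi(i-j)\,\mathbb E[g1_{\{\sigma=j\}}]\Bigr).$$

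Summing over $i$ gives

$$\|Mg\|^2\geq1+2\sum_{i\geq1}\mathbb E\bigl[g\,(U^ig)1_{\{\sigma>i\}}\bigr]-2\,\mathbb Eg\;\mathbb E[(\sigma+\Psi)g].\tag{23}$$

The subtracted term is at most $2\Pr(\sigma>N)^{1/2}\|\sigma+\Psi\|$. It tends to zero as $N\to\infty$, uniformly in $N'$.

On the event $N+i<\sigma\leq N'$ we have $U^i\sigma=\sigma-i$, and so $U^ig=\rho^{i/2}g$. With $\omega_j=\rho^{-j}\Pr(\sigma=j)$, the $i$th summand in Eq. (23) is therefore at least

$$\rho^{i/2}\,\frac{\sum_{N+i<j\leq N'}\omega_j}{\sum_{N<j\leq N'}\omega_j}.$$

By Eq. (21), every tail of $\sum_j\omega_j$ is at least one, so the series diverges. The fraction thus tends to one as $N'\to\infty$.

Since $1+2\sum_{i\geq1}\rho^{i/2}=\Gamma$, we obtain $\|Mg\|^2\geq\Gamma-\delta/2$ for every large $N$ and sufficiently larger $N'$. Disjoint intervals $(N,N']$ give an infinite orthonormal sequence $g_1,g_2,\dots$ with this property.

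Theorem 2 and Eq. (20) show that $M$ is bounded on their span. Hence $\langle Mg_i,Mg_j\rangle\to0$ as $j\to\infty$ for each $i$, by Bessel's inequality. Select $k$ of the functions for which all these cross terms are smaller than $\delta/(2k)$ in magnitude. Then $\|Mg_v\|^2\geq(\Gamma-\delta)\|g_v\|^2$, and Eqs. (19) and (20) give Eq. (22).

For a coin of bias $1/m$ and $w=1$, we have $\mathcal H=0$, $\mathbb E\sigma=m$ and $\rho=1-1/m$. Then $\Gamma=(\sqrt m+\sqrt{m-1})^2$, which proves Theorem 3(b).

For a general source, App. B constructs words satisfying Eq. (21) with $\Gamma>(4-\eta)(\mathbb E\sigma+c)$. This proves Theorem 3(a).

The advantage is not confined to one parameter value. The lower bound uses only $F_{\min(\sigma,L)}$, and $f$ is at most the information rate of the hidden path. Both of these, and $\mathbb E_\theta\sigma$, are continuous in $\theta$. A gain near four therefore persists on an open set.

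### C. Reading in both directions

Keep a word $w$ satisfying Eq. (21), and mark the times at which it ends in the bi-infinite sequence. Read outward until the last mark at or before time $0$ and the first mark after time $0$ have both been seen. This takes a finite mean number of symbols.

Let $E_j$ be the event that $0$ and $j$ are consecutive marks, and let $p_j=\Pr(E_j)$. The observed gap has length $j$ with probability $j\Pr_\theta(E_j)$. Hence $jp_j\to0$, and Eq. (21) implies that $p_j>0$ for infinitely many $j$.

Apply Sec. VI A to a time shift of $1_{E_j}$. Since $E_j$ involves $j+\ell$ consecutive symbols, Eqs. (18) and (19) give

$$f=\partial_\theta\Pr\nolimits_\theta(E_j)\geq p_j-2(j+\ell+\Psi)p_j^2=(1-o(1))\,p_j.$$

The record reveals whether the gap has length $j$, so its information is at least

$$\frac{(jf)^2}{jp_j}\geq(1-o(1))\,jf.$$

The rule and its cost do not depend on $j$. This proves Theorem 3(c).

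## VII. Examples

### A. IID: where the factor of four comes from

Let each symbol consist of a flag and a sign. The flags are IID and equal 0 with probability $\rho$, and 1 otherwise. Given the flags, the signs are independent with mean $\theta u(a)$, where the age $a$ counts the consecutive zero flags just before the current symbol. At $\theta=0$ the process is IID.

Stop at the first flag equal to 1. After $a$ zeros, the learner knows only that the age is at least $a$. Therefore

$$f=(1-\rho)\sum_{a\geq0}\rho^au(a)^2,\qquad\frac{F_\sigma}{\mathbb E\sigma}=(1-\rho)\sum_{a\geq0}\rho^a\Bigl[(1-\rho)\sum_{i\geq0}\rho^iu(a+i)\Bigr]^2.$$

Take $u(a)=\rho^{-a/2}$ up to a large cutoff, and zero beyond it. As the cutoff grows, the ratio of these quantities tends to $(1+\sqrt\rho)^2$.

This is the inspection paradox at work. Fresh starts land disproportionately in long runs of zeros, where the signal is strong. The benefit stays finite because the learner cannot see how old the run already is. Reading backward removes that handicap.

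IID sources also show that $T$ gives no lower bound on the head start. If a fair sign is perturbed to have conditional mean $\theta X_{t-j}$, then $F_L=\max(L-j,0)$ and $\epsilon=-jf$.

### B. Infinite Markov order

The Even process is bi-unifilar, and its hidden chain has the nontrivial eigenvalue $-p$. Theorem 1 gives $\epsilon/f=(1-p)/(1+p)$. This agrees with the values $f=1/[p(1-p^2)]$ and $\epsilon=1/[p(1+p)^2]$ of Ref. [1].

That reference finds that the eigenvalue $-p$ drops out of the convergence to $f$, which is governed by the transient modes $\pm\sqrt p$. The absent eigenvalue is the one that fixes their accumulated contribution.

### C. No finite unifilar presentation

The Simple Nonunifilar Source of Ref. [1] has two unknown parameters $p,q$ and infinitely many estimation states. Its hidden chain has two states, with $\mathcal H=1/(p+q)$ and $\tau_1=2\mathcal H-1$. Without summing over estimation states, we conclude that at every length at most one head start is positive, and that

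$$F_L\leq\Bigl(L+\frac{2-p-q}{p+q}\Bigr)f.$$

### D. Cryptic order zero

Concatenate independent blocks $(0^j)$ and $[0^j]$, chosen with probabilities $p$ and $1-p$, with uniformly random phase. The four brackets are distinct symbols. This process has Markov order $j+1$. Its cryptic order is zero, since the future determines the current state.

Each block with a bracket inside the window contributes information $1/[p(1-p)]$. Counting these blocks gives

$$f=\frac1{(j+2)p(1-p)},\qquad F_L=\min\{2L,\;L+j+1\}\,f.$$

The spectrum of $T$ consists of the $(j+2)$th roots of unity and $j+1$ zeros. The right side of Eq. (4) is thus $j+1$, and it is attained.

Notice that $F_L-F_{L-1}=2f$ for $1\leq L\leq j+1$. This disproves the conjecture of Ref. [1] that, at finite Markov order, the myopic rate equals $f$ beyond the cryptic order.

## VIII. Conclusion

The information rate is the limit on learning from one long sequence. For a learner who may restart at a cost of at least a mixing time, the universal limit is four times that rate.

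Fixed and adaptive restarts behave quite differently. Fixed lengths give a bounded head start, in fewer directions than there are hidden states, with a total set by Kemeny's constant. Adaptive lengths can nearly quadruple the rate in arbitrarily many directions at once, however expensive a restart is.

Two refinements remain open. We have not determined the best constant in Eq. (5) at each finite $\mathbb E\sigma$ when $\mathcal H>0$. Also, our extremal families use many hidden states, and we do not know how the best gain depends on the number allowed.

## Appendix A: Equality in the spectral bound

**Equality forces bi-unifilarity.** We bound the loss $C_L$ of Eq. (13) from below by two nonnegative quadratic forms that do not depend on $L$:

$$q_+(d)=\mathbb E\operatorname{Var}(d\mid\mathcal A_{-\infty}^{-1},X_0),\qquad q_-(d)=\mathbb E\operatorname{Var}(Y_1\mid X_1,S_1).$$

Write $V_L=\mathbb E\operatorname{Var}(Y_L\mid X_{1:L})$. Further conditioning reduces this quantity, so

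$$V_L\geq\mathbb E\operatorname{Var}(Y_L\mid\mathcal A_{-\infty}^{L-1},X_L)=q_+(d^{(L)}).$$

Hence $q_+(d)\leq2V_L+2\|d-d^{(L)}\|^2\leq2C_L(d)$.

For the other end of the window, write

$$Y_L=Y_1+\sum_{t=2}^LU^t\bigl(d^{(t)}-d^{(t-1)}\bigr)+\sum_{t=2}^LU^td^{(t-1)}.$$

The last sum is $\mathcal A_1^L$-measurable. The middle sum has orthogonal terms and squared norm $\|d^{(L)}-d^{(1)}\|^2\leq\|d-d^{(1)}\|^2$. Condition on $X_1$ and $\mathcal A_1^L$. For $Y_1$, this is the same as conditioning on $X_1$ and $S_1$. Hence $q_-(d)\leq2V_L+2\|d-d^{(1)}\|^2\leq2C_L(d)$.

On the space of vectors $d_v$, every $\epsilon_L$ is therefore at most the single form

$$e(d)=\|J^*d\|^2-\tfrac14\bigl(q_+(d)+q_-(d)\bigr).$$

Let $d_1,\dots,d_r$ be an orthonormal eigenbasis for the positive part of $e$. Then

$$\sup_L\sum_j\max\{\kappa_j(L),0\}\leq\sum_ie(d_i)\leq\sum_i\|J^*d_i\|^2\leq\operatorname{tr}R.$$

If equality holds throughout, the span of the $d_i$ contains the range of $J$, and both $q_\pm$ vanish on that span.

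For $d=J\gamma$, Eq. (6) gives $Y_1=(Z^*\gamma)(S_0)+(Z\gamma)(S_1)$. So for every $\gamma$,

$$\mathbb E\operatorname{Var}\bigl((Z\gamma)(S_1)\mid S_0,X_1\bigr)=0=\mathbb E\operatorname{Var}\bigl((Z^*\gamma)(S_0)\mid X_1,S_1\bigr).$$

Both $Z$ and $Z^*$ are invertible on $L_0^2(\pi)$. Thus $(S_0,X_1)$ determines $S_1$, and $(X_1,S_1)$ determines $S_0$.

**Bi-unifilarity gives equality.** Let $\xi_v=\partial_v\ln T^{(X_0)}_{S_{-1},S_0}$. When all allowed transition probabilities are unknown, $\xi_v$ ranges over all innovations that depend on one transition. These include the range of $J$.

Differentiating $\pi T=\pi$ gives

$$(\partial_v\pi)\gamma=\pi(\partial_vT)Z\gamma=\langle\xi_v,J\gamma\rangle,$$

so $\partial_v\ln\pi=J^*\xi_v$. The hidden path therefore carries information $\|J^*\xi_v\|^2+L\|\xi_v\|^2$. The observed information is smaller by the mean conditional variance of the path score given $X_{1:L}$.

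The path score is $O(L)$, and by unifilarity it is a function of $S_0$ and $X_{1:L}$. Write $P_s(w)=\Pr(w\mid S_0=s)$. The lost information is at most

$$O(L^2)\sum_{s\neq s'}\sum_{|w|=L}\frac{\pi_sP_s(w)\,\pi_{s'}P_{s'}(w)}{\Pr(w)}\leq O(L^2)\,b_L,\qquad b_L=\max_{s\neq s'}\sum_{|w|=L}\sqrt{P_s(w)P_{s'}(w)}.$$

Two paths with the same labels and different initial states never merge. Hence $b_{L+L'}\leq b_Lb_{L'}$. Distinct future distributions give $b_L<1$ for some $L$, so $b_L$ decays exponentially.

It follows that $f(v)=\|\xi_v\|^2$ and $\epsilon(v)=\|J^*\xi_v\|^2$. The nonzero limiting head starts are exactly the nonzero $\tau_j$. This completes Theorem 1.

## Appendix B: Words with nearly geometric waiting times

**Long words are rare.** The process is nonconstant, so $\mu=\max_x\Pr(X_1=x)<1$. Choose $b'$ with $\mu(1+\psi(b'))<1$. Applying Eq. (18) to every $(b'+1)$th symbol shows that the largest probability of a length-$\ell$ word decays exponentially in $\ell$.

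**There are arbitrarily long allowed words that cannot overlap themselves.** By irreducibility, each allowed word occurs in the periodic label sequence of some closed path. The number of allowed words of length $\ell$ is unbounded, so the least periods of these sequences are unbounded. The lexicographically least rotation of one least period is a Lyndon word, which has no proper prefix equal to a suffix [15]. It occurs in the periodic sequence, so it is allowed.

Fix a small $\zeta>0$ and an integer $b$ with $\psi(b)\leq\zeta$. Take such a word $w$, of length $\ell$ and probability $q$, and put $D=\ell+b$. Then $Dq\to0$ as $\ell\to\infty$.

Let $A_j$ be the event that $w$ ends at time $j$ in the bi-infinite sequence. Let $\alpha_j=\Pr(\sigma>j)$, which equals one for $j\leq0$. Eq. (18) gives

$$(1-\zeta)q\,\alpha_{j-D}\leq\Pr(A_j,\ \sigma>j-D)\leq(1+\zeta)q\,\alpha_{j-D}.\tag{24}$$

**The tail.** Put $\rho=1-(1+2\zeta)q$, and take $\ell$ large enough that $(1+\zeta)\rho^{-D}\leq1+2\zeta$. We use the induction familiar from the Lovász local lemma. If $\alpha_i\geq\rho\alpha_{i-1}$ for all $i<j$, then

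$$\alpha_{j-1}-\alpha_j\leq(1+\zeta)q\,\alpha_{j-D}\leq(1+\zeta)q\rho^{-D}\alpha_{j-1}\leq(1-\rho)\alpha_{j-1}.$$

Thus $\alpha_j\geq\rho\alpha_{j-1}$ for all $j$, which proves Eq. (21).

**The mean.** Sum the lower bound in Eq. (24) over $j\geq D$. This shows that $(1-\zeta)q\,\mathbb E\sigma$ is at most the expected number of occurrences of $w$ ending in $[\sigma,\sigma+D)$.

One occurrence ends at $\sigma$. None ends strictly between $\sigma$ and $\sigma+\ell$, since $w$ cannot overlap itself. At each of the remaining $b$ times, an occurrence has conditional probability at most $\max_s\Pr(w\mid S_0=s)\leq q/\pi_{\min}$. Therefore

$$\mathbb E\sigma\leq\frac{1+bq/\pi_{\min}}{(1-\zeta)q}.$$

Since $\Gamma=(1+\sqrt\rho)^2/(1-\rho)$, we conclude that

$$\frac{\Gamma}{\mathbb E\sigma+c}\geq\frac{(1-\zeta)(1+\sqrt\rho)^2}{(1+2\zeta)(1+bq/\pi_{\min}+cq)}\;\longrightarrow\;\frac{4(1-\zeta)}{1+2\zeta}\qquad(\ell\to\infty).$$

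Choosing $\zeta$ small makes the limit exceed $4-\eta$, as Sec. VI B requires.
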